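# No phase transition in the high temperature crossover of 2D Coulomb gases with symmetric convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar Coulomb gas at inverse temperature $\beta=2c/N$, with $c>-2$ fixed. For $c<0$ the particles attract, the free energy is not convex, and the mean field equation can have several solutions. We prove that this does not happen if the confining potential is $C^2$, convex and invariant under one non-trivial rotation. Even potentials qualify, and radial symmetry is not needed. For such potentials and every $c>-2$, the equation in its integral form has exactly one solution. This solution is a non-degenerate minimiser, it is analytic in $c$, and all correlation functions factorise in the large-$N$ limit. Uniqueness for Liouville's equation with the corresponding log-concave curvature and mass below $8\pi$ follows. If the Hessian of the potential is also positive definite almost everywhere, the attractive gas satisfies at every finite $N$ the Brascamp–Lieb inequality of the non-interacting gas. Convexity cannot be weakened to subharmonicity.

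## 1 Introduction and Main Results

When the inverse temperature of $N$ logarithmically interacting particles is scaled as $\beta=2c/N$, energy and entropy are of the same order, and the limiting density depends on $c$. On the line this crossover was computed for the Gaussian potential in [2]. Akemann and Byun [1] considered the plane and a general potential, on the whole range $c>-2$ where the gas exists. They proposed that the density has a limit which extremises the free energy and solves an equation of Liouville type. They derived this equation under the assumption that the 2-point function factorises. What is known about these statements depends on the sign of $c$.

For $c\ge0$ the free energy is strictly convex. It has a single critical point, and the correlation functions factorise, see [7, 11, 17, 18].

For $-2<c<0$ the gas describes point vortices at negative temperature, and also the equilibrium of Keller–Segel particles. Here the classical results [7, 11, 17] only say that limit points are mixtures of minimisers. The free energy is neither convex nor displacement convex, and the main question is whether several phases can occur. For radial potentials, symmetry arguments reduce the problem to an ordinary differential equation, see [20], and see [8] for the linearised problem in the Gaussian case. On the line there is a hidden convexity that relies on the ordering of the particles [3]. The standard non-radial tools are Bol's inequality [26] and the sphere covering inequality [16]. They need a *superharmonic* potential, and such a potential cannot confine. To our knowledge, uniqueness on the full range was not known even for the elliptic Ginibre potential.

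We prove uniqueness for all convex potentials with a rotational symmetry of any order, in three steps. First, we write each attractive factor $|z_i-z_j|^\beta$ as a mixture of harmonic springs. The logarithms of the spring constants then have a log-concave joint law, by the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [14]. Second, we show that limit points of the gas solve the saddle point equation. Third, we attach a sparse random graph of springs to an *arbitrary* solution. On this graph the finite-$N$ convexity applies, and it forces the solution to be the global minimiser. The last step excludes metastable states and saddles, which the Gibbs measure itself does not see.

We now fix the setting. Let $dA=dx\,dy/\pi$ and $\Delta=\partial\bar\partial$. The real gradient and Hessian are $\nabla$ and $\nabla^2$. The Gibbs measure is
$$
d\mathbf P_N(\mathbf z)=\frac1{Z_N}\prod_{i<j}|z_i-z_j|^{2c/N}\,e^{-V(\mathbf z)}\prod_{j=1}^N dA(z_j),\qquad V(\mathbf z)=\sum_{j=1}^NQ(z_j).\tag{1}
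$$
We write $\mathbf E_N$ and $\operatorname{Var}_N$ for its expectation and variance, and $R_{N,k}$ for its $k$-point correlation function.

**Definition.** A potential $Q\in C^2(\mathbb C)$ is *admissible* if it is convex, tends to $+\infty$ at infinity, and satisfies $Q(e^{2\pi i/p}z)=Q(z)$ for some integer $p\ge2$.

Such a potential is minimal at the origin, and we normalise $Q(0)=0$. By convexity there are $a,b>0$ with
$$
z\cdot\nabla Q(z)\ \ge\ Q(z)\ \ge\ \max\{0,\ a|z|-b\}.\tag{2}
$$

Our first result holds at finite $N$.

**Theorem 1.** *Let $Q$ be admissible with $\nabla^2Q>0$ almost everywhere, and let $-2<c<0$. For every $N$ and every real $\Phi\in C^1(\mathbb C^N)\cap L^2(\mathbf P_N)$,*
$$
\operatorname{Var}_N\Phi\ \le\ \mathbf E_N\sum_{j=1}^N\big\langle(\nabla^2Q(z_j))^{-1}\nabla_j\Phi,\nabla_j\Phi\big\rangle.\tag{3}
$$

The constant is optimal. For quadratic $Q$ the centre of mass is an independent Gaussian variable, and $\Phi=\operatorname{Re}\sum z_j$ gives equality. If $\nabla^2Q\ge\kappa>0$, then (3) with $\Phi=\sum f(z_j)$ bounds the connected 2-point function:
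$$
\frac1{N^2}\Big|\iint f(z)f(w)\big[R_{N,2}(z,w)-R_{N,1}(z)R_{N,1}(w)\big]dA\,dA\Big|\le\frac1N\max\Big\{\|f\|_\infty^2,\ \frac{\|\nabla f\|_\infty^2}{\kappa}\Big\}.
$$
This bound stays uniform as $c\downarrow-2$. For $Q=|z|^2$, Theorem 1 is due to Boutiah, Kinzebulatov and Madou [5]. Their proof, like that of Chafaï [10] for the Ginibre ensemble, uses Hörmander's estimate and invariance under all rotations.

We turn to the large-$N$ limit. Densities are taken with respect to $dA$ and are identified with measures. Put
$$
U\mu(z)=\int\log|z-w|\,d\mu(w),\qquad I(\mu)=\int U\mu\,d\mu .
$$
Let $\mathcal P$ be the set of probability densities $\sigma$ with $\int(Q+|\log\sigma|)\sigma\,dA<\infty$. On $\mathcal P$ the double integral $I(\sigma)$ converges absolutely, by (2) and Young's inequality. The free energy is
$$
F_c[\sigma]=\int Q\sigma\,dA-c\,I(\sigma)+\int\sigma\log\sigma\,dA .
$$
Its saddle point equation is
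$$
\rho=\mathcal T_c\rho,\qquad \mathcal T_c\mu:=\frac{e^{-Q+2cU\mu}}{\int e^{-Q+2cU\mu}\,dA}.\tag{4}
$$
By a *solution* we mean a probability density with $\int\log(1+|z|)\rho\,dA<\infty$ that satisfies (4) almost everywhere. No symmetry or stability is assumed. Equation (4) implies the mean field equation $\Delta Q-c\rho+\Delta\log\rho=0$ of [1]. The latter sees only $\Delta Q$, so uniqueness has to be stated for (4).

The following is our main result.

**Theorem 2.** *Let $Q$ be admissible and $c>-2$.*

1. *Equation (4) has exactly one solution $\rho_c$. It is the unique minimiser of $F_c$ on $\mathcal P$.*
2. *For every $k$, $N^{-k}R_{N,k}$ converges weakly to $\rho_c^{\otimes k}$ as $N\to\infty$.*
3. *The solution is non-degenerate. That is, if a bounded function $f$ satisfies $\int f\rho_c\,dA=0$ and $f=2c\,U(f\rho_c)+\mathrm{const}$, then $f=0$.*
4. *The maps $c\mapsto\rho_c\in L^1\cap L^\infty$ and $c\mapsto F_c[\rho_c]$ are real analytic on $(-2,\infty)$.*

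The extremum is a minimum for both signs of $c$, whereas a maximum was suggested in [1] for $c<0$. In terms of prescribed curvature, the first assertion reads as follows.

**Corollary 1.** *Let $K=e^{-Q}$ with $Q$ admissible, and let $0<\lambda<8\pi$. There is exactly one $v\in C^2(\mathbb R^2)$ with*
$$
-v_{xx}-v_{yy}=Ke^v,\qquad\int Ke^v\,dx\,dy=\lambda,\qquad v=O(\log|z|)\ \text{ as }z\to\infty .
$$

For planar Coulomb gases the usual assumption on $Q$ is subharmonicity. It does not suffice here, however weak the attraction.

**Proposition 1.** *Let $-2<c<0$ and $Q(z)=|z|^2+\gamma|z^2-1|^2$, so that $Q$ is even and $\Delta Q\ge1$. For large $\gamma$, no minimiser of $F_c$ is even. In particular, assertion 1 of Theorem 2 fails for this $Q$.*

**Remark 1.** Apart from fixing the origin, the symmetry of $Q$ is used only in Section 2. We expect Theorem 2 to hold for convex potentials without any symmetry, but we have not proved this.

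▷ **Examples.** The elliptic Ginibre potential
$$
Q(x+iy)=\frac{x^2}{1+\tau}+\frac{y^2}{1-\tau},\qquad 0\le\tau<1,
$$
is admissible with $p=2$. By Theorem 1, the Poincaré constant of (1) equals $(1+\tau)/2$ for all $N$ and all $-2<c<0$. The Freud potentials $|z|^{2\alpha}$ with $\alpha\ge1$ are admissible, as are their sums with any even convex $C^2$ function. For small $|t|$, the potential $|z|^2+|z|^4+t\operatorname{Re}z^3$ is admissible with $p=3$.

The paper is organised as follows. Section 2 treats Gaussian mixtures and proves Theorem 1. Section 3 shows that the limit points of the gas solve (4). Section 4 contains the random graph argument. Section 5 completes the proofs of Theorem 2, Corollary 1 and Proposition 1.

## 2 Gaussian Mixtures at Finite $N$

We use two classical facts. By Prékopa's theorem [24], marginals of log-concave functions are log-concave. By the Brascamp–Lieb inequality [6], a probability density $e^{-\Psi}$ with $\nabla^2\Psi>0$ satisfies $\operatorname{Var}f\le\mathbf E\langle(\nabla^2\Psi)^{-1}\nabla f,\nabla f\rangle$.

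### 2.1 Log-concavity in the spring constants

Let $\mathcal G$ be a finite group of orthogonal maps of $\mathbb R^n$ whose only common fixed vector is $0$. Let $q_1,\dots,q_m$ be non-negative $\mathcal G$-invariant quadratic forms. For $u\in\mathbb R^m$ put $q_u=\sum_\ell e^{u_\ell}q_\ell$.

**Lemma 1.** *Let $V:\mathbb R^n\times\mathbb R\to(-\infty,\infty]$ be convex, lower semicontinuous and bounded below. Suppose that each $e^{-V(\cdot,t)}$ is $\mathcal G$-invariant and integrable. Then*
$$
Z(u,t)=\int e^{-q_u(x)-V(x,t)}\,dx
$$
*is jointly log-concave in $(u,t)$.*

Without the variable $t$ this is a form of the (B)-theorem, and the proof below is that of [14] with one more parameter. Closely related inequalities appear in [22].

*Proof.* Log-concavity survives pointwise limits. We may therefore add $\eta|x|^2$ to $q_u$, with $\eta>0$, and regard it as one more form whose coefficient is frozen. We may then replace $V$ by its infimal convolution with a large multiple of the norm, and mollify radially. So we can assume that $q_u$ is positive definite and that $V$ is smooth with bounded derivatives.

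Fix a point and a line through it, and let dots denote derivatives along the line. Choose linear coordinates in which $q_u=|x|^2/2$ at this point. Then $\mathcal G$ still acts orthogonally. Write $e^{u_\ell}q_\ell=\frac12\langle P_\ell x,x\rangle$, so that $P_\ell\ge0$ and $\sum P_\ell=1$. Put $B=\sum\dot u_\ell P_\ell$. Since
$$
\sum\dot u_\ell^2P_\ell-B^2=\sum(\dot u_\ell-B)P_\ell(\dot u_\ell-B)\ge0,
$$
we have $\nabla\dot q_u=Bx$ and $\ddot q_u\ge\frac12|Bx|^2$.

Let $\mathbf E$ refer to the probability density proportional to $e^{-q_u-V}$, and let $f=\dot q_u+\dot V$. The second derivative of $\log Z$ is $\operatorname{Var}f-\mathbf E(\ddot q_u+\ddot V)$.

Put $Lh=\operatorname{tr}\nabla^2h-(x+\nabla V)\cdot\nabla h$. The functions $Lh$ with $h\in C_c^\infty$ are dense among the mean zero functions in $L^2$, see [14]. As $f$ is invariant, averaging over $\mathcal G$ gives
$$
\operatorname{Var}f=\sup_h\ \mathbf E\big[2\nabla f\cdot\nabla h-(Lh)^2\big],
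$$
where $h$ runs over the invariant functions in $C_c^\infty$. For such $h$, the vector $\mathbf E\nabla h$ is fixed by $\mathcal G$ and hence vanishes. The Brascamp–Lieb inequality for each $\partial_ih$ then gives $\mathbf E\|\nabla^2h\|_{\rm HS}^2\ge\mathbf E|\nabla h|^2$. By Bochner's identity,
$$
\mathbf E(Lh)^2=\mathbf E\big[\|\nabla^2h\|_{\rm HS}^2+|\nabla h|^2+\langle\nabla^2V\,\nabla h,\nabla h\rangle\big]\ge\mathbf E\big[2|\nabla h|^2+\langle\nabla^2V\,\nabla h,\nabla h\rangle\big].
$$
Finally, we have the pointwise bounds
$$
2Bx\cdot\nabla h-2|\nabla h|^2\le\tfrac12|Bx|^2\le\ddot q_u,\qquad 2\nabla\dot V\cdot\nabla h-\langle\nabla^2V\,\nabla h,\nabla h\rangle\le\ddot V .
$$
The second one is the joint convexity of $V$. Hence $\operatorname{Var}f\le\mathbf E(\ddot q_u+\ddot V)$. $\square$

From now on $\mathbb R^n=\mathbb C^N$, and $\mathcal G$ is generated by $\mathbf z\mapsto e^{2\pi i/p}\mathbf z$. The function $V$ is the one in (1). For a set $\Gamma$ of pairs $\ell=\{i,j\}$ and $u\in\mathbb R^\Gamma$, put
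$$
q_\ell(\mathbf z)=|z_i-z_j|^2,\qquad q_u=\sum_{\ell\in\Gamma}e^{u_\ell}q_\ell .
$$
A *mixture* is a probability measure on $\mathbb C^N\times\mathbb R^\Gamma$ with density proportional to $e^{-V(\mathbf z)-q_u(\mathbf z)}w(u)$, where $w$ is log-concave.

Lemma 1, followed by Prékopa's theorem in $u$, gives the following property of every mixture.

> **(P)** Let $\Theta$ be bounded and continuous on $\mathbb C^N\times[-t_0,t_0]$ and invariant in $\mathbf z$. If $V-\Theta$ is jointly convex, then $t\mapsto\log\mathbf E\,e^{\Theta(\mathbf z,t)}$ is concave.

The idea of integrating the (B)-theorem against a log-concave law of logarithmic variances is due to Eskenazis, Nayar and Tkocz [15].

### 2.2 Proof of Theorem 1

We check in (6) below that $Z_N<\infty$. With $\varepsilon=|c|/N$,
$$
|y|^{-2\varepsilon}=C_\varepsilon\int_{\mathbb R}e^{\varepsilon u-e^u|y|^2}\,du .
$$
Thus $\mathbf P_N$ is the $\mathbf z$-marginal of a mixture on the complete graph, with $w(u)=\exp(\varepsilon\sum u_\ell)$.

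It suffices to prove (3) for $Q+\kappa|z|^2$ and let $\kappa\downarrow0$, so we assume that $Q$ is uniformly convex. By cut-off and mollification we may then take $\Phi\in C_c^\infty$. Both sides of (3) are $\mathcal G$-invariant quadratic forms in $\Phi$, so the average $\Phi\mapsto\bar\Phi$ over $\mathcal G$ is an orthogonal projection for both. It is therefore enough to treat the cases $\bar\Phi=0$ and $\bar\Phi=\Phi$.

Let $\bar\Phi=0$. The conditional law of $\mathbf z$ given $u$ is invariant, so $\mathbf E[\Phi\,|\,u]=0$. Its potential $V+q_u$ has Hessian at least $\nabla^2V$. We apply the Brascamp–Lieb inequality conditionally and average over $u$, which gives (3).

Let $\bar\Phi=\Phi$. We linearise (P), in the manner of [4]. Put $\Lambda_0=\langle(\nabla^2V)^{-1}\nabla\Phi,\nabla\Phi\rangle$. Given $\eta>0$, choose an invariant $\Lambda\in C_c^\infty$ with $\Lambda_0\le\Lambda\le\Lambda_0+\eta$, and set
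$$
\Theta=t\Phi-\tfrac12t^2(\Lambda+\eta).
$$
At $t=0$ the joint Hessian of $V-\Theta$ is positive definite, because the Schur complement of $\nabla^2V$ is $\Lambda+\eta-\Lambda_0>0$. Outside a fixed compact set of $\mathbf z$ it equals $\operatorname{diag}(\nabla^2V,\eta)$. So $V-\Theta$ is jointly convex for small $|t|$. The second derivative in (P) at $t=0$ gives
$$
\operatorname{Var}_N\Phi\le\mathbf E_N\Lambda+\eta\le\mathbf E_N\Lambda_0+2\eta .\qquad\square
$$

**Remark 2.** The same proof works for even convex potentials on $\mathbb R^d$, whenever $c<0$ and $Z_N<\infty$. Lemma 1 also allows hard walls. It shows that the partition function of the attractive gas is log-concave under Minkowski combinations of centrally symmetric convex containers. For $N=2$ this is an inequality for Riesz energies, cf. [19].

### 2.3 Exponential moments of linear statistics

Let $\Omega=\{z:\nabla^2Q(z)>0\}$. This open set is not empty. Indeed, by (2) the range of $\nabla Q$ contains a disc, while the image of $\{\det\nabla^2Q=0\}$ is a null set by Sard's theorem.

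**Lemma 2.** *Let $g\in C_c^\infty(\Omega)$ and $S=\sum_jg(z_j)$. There are $K_g,t_g>0$, depending only on $Q$ and $g$, such that for every $N$ and every mixture,*
$$
\log\mathbf E\,e^{t(S-\mathbf ES)}\le2K_gNt^2,\qquad|t|\le t_g .
$$

*Proof.* By the Schur complement argument above, we can choose $K_g$ and $t_g$ so that $Q(z)-tg(z)+K_gt^2$ is jointly convex for $|t|\le t_g$. Then $V-tS+K_gNt^2$ is jointly convex, and so is its $\mathcal G$-average $V-t\bar S+K_gNt^2$.

By Prékopa's theorem, $\log\mathbf E[e^{tS}|u]-K_gNt^2$ is concave in $t$. It lies below its tangent at $0$. Since $\mathbf E[S|u]=\mathbf E[\bar S|u]$, Jensen's inequality gives
$$
\mathbf E[e^{tS}|u]\le e^{K_gNt^2+t\mathbf E[\bar S|u]}\le e^{K_gNt^2}\,\mathbf E[e^{t\bar S}|u].
$$
In the same way, (P) gives $\mathbf Ee^{t\bar S}\le e^{K_gNt^2+t\mathbf ES}$. Combining the two bounds proves the lemma. $\square$

## 3 The Saddle Point Equation

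The facts in this section are standard in substance, cf. [7, 11, 17]. We include short proofs. Throughout, $c>-2$.

### 3.1 Regularity and continuity

For $0<r\le1$ and $L>0$, let $\mathcal K(r,L)$ be the set of probability measures $\mu$ such that $\int|z|\,d\mu\le L$ and every open disc of radius $2r$ has mass at most $1/4$. This set is weakly compact.

**Lemma 3.**

1. *Every solution $\rho$ is positive and $C^1$, belongs to $\mathcal P$, and satisfies $\rho\le C(1+|z|)^{2\max(c,0)}e^{-Q}$. The potential $U\rho$ is $C^2$, Lipschitz and bounded below.*
2. *The map $(c,\mu)\mapsto\mathcal T_c\mu$ is continuous from $(-2,\infty)\times\mathcal K(r,L)$ to $L^1$.*

*Proof.* For $c\ge0$ we use the bound $U\mu(z)\le\log(1+|z|)+\int\log(1+|w|)\,d\mu$.

For $c<0$, suppose that $\mu$ satisfies the condition on discs. Let $\tilde\mu$ be its normalised restriction to $D(z_0,2r)$, or any probability measure if that disc has no mass. Since $-\log s\le-\log r+\log_+(r/s)$, Jensen's inequality gives, for $z\in D(z_0,r)$,
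$$
e^{4cU\mu(z)}\le r^{4c}\int\max\Big\{1,\frac r{|z-w|}\Big\}^{|c|}d\tilde\mu(w).
$$
As $|c|<2$, it follows that
$$
\sup_{z_0}\int_{D(z_0,r)}e^{4cU\mu}\,dA\le C(c,r),\tag{5}
$$
locally uniformly in $c$.

Any probability density satisfies the condition on discs for small $r$. By these bounds and (2), a solution lies in $L^2$. Then $U\rho$ is bounded below by the Cauchy–Schwarz inequality, and (4) gives the stated bound on $\rho$. Hence $U\rho$ is $C^1$ and Lipschitz. The rest of the first claim follows from (4) and elliptic regularity.

If $\mu_n\to\mu$ in $\mathcal K(r,L)$, then $U\mu_n\to U\mu$ in $L^1_{\rm loc}$, as one sees by truncating the logarithm near $0$. If also $c_n\to c$, the bounds above show that the functions $e^{-Q+2c_nU\mu_n}$ are uniformly integrable, with uniformly small tails. Vitali's theorem gives the second claim. $\square$

### 3.2 Limit points of the gas

**Proposition 2.** *Under $\mathbf P_N$, the laws of $\mu_N=\frac1N\sum\delta_{z_j}$ are tight. Every limit law is concentrated on solutions of (4). In particular, a solution exists.*

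*Proof.* Let $m$ be the probability measure proportional to $e^{-Q}dA$, and let $D_N=\prod_{i<j}|z_i-z_j|^{2c/N}$. Fix $s>1$ with $sc>-2$. For $c<0$, the inequality of arithmetic and geometric means gives
$$
D_N^s\le\frac1N\sum_i\prod_{j\ne i}|z_i-z_j|^{sc}.
$$
For $c\ge0$ we have $D_N\le\prod(1+|z_j|)^{2c}$. In both cases
$$
\int D_N^s\,dm^{\otimes N}\le C^N,\qquad\int D_N\,dm^{\otimes N}\ge C^{-N},\tag{6}
$$
where the second bound comes from Jensen's inequality. By Hölder's inequality, $\mathbf P_N(\mathcal B)\le C^{2N}m^{\otimes N}(\mathcal B)^{1-1/s}$ for every event $\mathcal B$.

Let $\mu_N'$ be the empirical measure of the $n=N-1$ points $z_2,\dots,z_N$. Under $m^{\otimes N}$, and for small $r$, the probability that $\mu_N'\notin\mathcal K(r,L)$ is at most
$$
(Ce^{-aL/2})^n+2^n(Cr^2)^{n/4-1}.
$$
We can thus fix $r$ and $L$ so that $\mathbf P_N(\mu_N'\in\mathcal K(r,L))\to1$. This gives tightness.

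Given $z_2,\dots,z_N$, the point $z_1$ has density $\mathcal T_{c_N}\mu_N'$, where $c_N=c(N-1)/N$. Let $f$ be bounded and continuous on $\mathbb C$. Let $\Xi$ be a function on probability measures that is Lipschitz for the bounded Lipschitz metric. By exchangeability,
$$
\mathbf E_N\Big[\Xi(\mu_N)\int f\,d\mu_N\Big]=\mathbf E_N\big[\Xi(\mu_N')f(z_1)\big]+o(1)=\mathbf E_N\Big[\Xi(\mu_N')\int f\,\mathcal T_{c_N}\mu_N'\,dA\Big]+o(1).
$$
By Lemma 3, any limit in law $\mu$ satisfies $\mathbf E\big[\Xi(\mu)\int f\,d(\mu-\mathcal T_c\mu)\big]=0$ for all $\Xi$ and $f$. Hence $\mu=\mathcal T_c\mu$ almost surely. $\square$

## 4 The Random Graph Method

The aim of this section is the following inequality.

**Proposition 3.** *Let $Q$ be admissible, let $-2<c<0$, and let $\rho$ be any solution of (4). For all $\sigma\in\mathcal P$, $g\in C_c^\infty(\Omega)$ and $|t|\le t_g$,*
$$
F_c[\sigma]-F_c[\rho]\ \ge\ t\int g\,(\sigma-\rho)\,dA-4K_gt^2.\tag{7}
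$$

We may assume that $\sigma$ is bounded and compactly supported. Indeed, restrict $\sigma$ to $\{|z|\le n,\ \sigma\le n\}$ and normalise. All terms in (7) then converge as $n\to\infty$, by dominated convergence.

We write $\chi=|c|$ and $\varepsilon=\chi/N$, and $H(\cdot|\cdot)$ denotes relative entropy. We use a large cut-off $M$, which is sent to infinity after $N$. Constants $C$ may depend on $Q,c,\rho,\sigma$, but not on $N$ or $M$. Constants $C_M$ may also depend on $M$.

### 4.1 A transport inequality

The next lemma is a version of the HWI inequality [13, 23].

**Lemma 4.** *Let $\pi=e^{-\Psi}dx$ be a probability measure on $\mathbb R^n$ or on a closed cube. Suppose that $\Psi$ is continuous and that $\Psi-q$ is convex for a quadratic form $q\ge0$. Let $\nu=e^\psi\pi$ be a probability measure, where $\psi$ is $C^1$, Lipschitz and bounded above. Then the Brenier map $T$ from $\nu$ to $\pi$ satisfies*
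$$
H(\nu|\pi)+\int q(x-Tx)\,d\nu\le\int\nabla\psi(x)\cdot(x-Tx)\,d\nu .
$$

*Proof.* As $\pi$ is log-concave and $\psi$ is bounded above, all moments and entropies involved are finite. Let $\nu_s$ be the image of $\nu$ under $T_s=(1-s)\,\mathrm{id}+sT$. By McCann's theorem [21], the entropy of $\nu_s$ relative to Lebesgue measure is convex in $s$. Together with the convexity of $\Psi-q$, this gives
$$
H(\nu_s|\pi)\le(1-s)H(\nu|\pi)-s(1-s)\int q(x-Tx)\,d\nu .
$$
On the other hand,
$$
H(\nu_s|\pi)=H(\nu_s|\nu)+\int\psi\,d\nu_s\ge\int\psi\circ T_s\,d\nu .
$$
Subtract $H(\nu|\pi)=\int\psi\,d\nu$, divide by $s$, and let $s\downarrow0$. $\square$

### 4.2 The graph attached to a solution

Define the truncated kernel
$$
W(y)=\int_{-M}^Me^{-e^u|y|^2}\,du .
$$
It is smooth and decreasing in $|y|$, and both $W$ and $\nabla W$ are bounded by $C_M$. We have
$$
\nabla W(y)=-\frac{2y}{|y|^2}\Big(e^{-e^{-M}|y|^2}-e^{-e^M|y|^2}\Big).
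$$
Consequently,
$$
W(1)\ge M/e,\qquad|W(y)-W(1)|\le2\big|\log|y|\big|,\qquad\lim_{M\to\infty}\big(W(y)-W(1)\big)=-2\log|y|.\tag{8}
$$
Since $1-e^{-s}\le\sqrt s$, we also have
$$
\Big|\nabla W(y)+\frac{2y}{|y|^2}\Big|\le2e^{-M/2}+\frac2{|y|}e^{-e^M|y|^2}.
$$
As $\rho$ is bounded, convolution gives
$$
\|\nabla W*\rho+2\nabla U\rho\|_\infty\le Ce^{-M/2}.\tag{9}
$$

We now construct a random triple $(\mathbf z,\Gamma,u)$.

- The points $z_1,\dots,z_N$ are independent with density $\rho$.
- Given $\mathbf z$, each pair $\ell=\{i,j\}$ belongs to $\Gamma$ independently, with probability $\varepsilon W_\ell/(1+\varepsilon W_\ell)$. Here $W_\ell=W(z_i-z_j)$. We call this law $p(\Gamma|\mathbf z)$.
- Each $\ell\in\Gamma$ receives an independent mark $u_\ell\in[-M,M]$, with density $W_\ell^{-1}\exp(-e^{u_\ell}q_\ell(\mathbf z))$.

Let $\nu$ be the law of the triple and $\mathbf E$ its expectation. The density of $\nu$ is
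$$
e^{R_\rho(\mathbf z)}\,\varepsilon^{|\Gamma|}e^{-V(\mathbf z)-q_u(\mathbf z)},\qquad R_\rho=\sum_j(\log\rho+Q)(z_j)-\sum_{i<j}\log\big(1+\varepsilon W(z_i-z_j)\big).\tag{10}
$$
Let $\nu_\Gamma$ be the law of $(\mathbf z,u)$ given $\Gamma$. We compare it with the mixture
$$
\pi_\Gamma=Z_\Gamma^{-1}\,\varepsilon^{|\Gamma|}e^{-V-q_u}\qquad\text{on }\ \mathbb C^N\times[-M,M]^\Gamma .
$$

The saddle point equation enters through the fact that $R_\rho$ is almost flat. By (4) and (9),
$$
\nabla_iR_\rho=\chi\,\nabla W*\rho\,(z_i)-\frac\chi N\sum_{j\ne i}\nabla W(z_i-z_j)+O(e^{-M/2})+O(C_M/N).
$$
The points are independent with density $\rho$, so
$$
\mathbf E|\nabla R_\rho|^2\le CN\delta^2,\qquad\delta:=e^{-M/2}+C_MN^{-1/2}.\tag{11}
$$
By Lemma 3, $R_\rho$ is $C^1$, Lipschitz and bounded above.

### 4.3 Two entropy estimates

The first estimate says that, given the graph, the solution is nearly in equilibrium.

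**Lemma 5.** $\mathbf E\,H(\nu_\Gamma|\pi_\Gamma)\le CN(\delta+M\sqrt\delta)$.

*Proof.* Let $\nu_{\Gamma,u}$ and $\pi_{\Gamma,u}$ be the conditional laws of $\mathbf z$ given $u$. Let $\hat\nu_\Gamma$ and $\hat\pi_\Gamma$ be the marginal laws of $u$. By the chain rule,
$$
\mathbf E\,H(\nu_\Gamma|\pi_\Gamma)=\mathbf E\,H(\nu_{\Gamma,u}|\pi_{\Gamma,u})+\mathbf E\,H(\hat\nu_\Gamma|\hat\pi_\Gamma).\tag{12}
$$

*Step 1: moments.* Consider the vector fields $X_j=z_j$ and $X_j=|z_j|z_j$ on $\mathbb C^N$. Both $z$ and $|z|z$ are gradients of convex functions, so
$$
X\cdot\nabla q_u=2\sum_{\{i,j\}\in\Gamma}e^{u_{ij}}(X_i-X_j)\cdot(z_i-z_j)\ge0 .
$$
Also $X\cdot\nabla V\ge0$, by (2). Integration by parts, justified by cut-off and monotone convergence, gives
$$
\int X\cdot\nabla(V+q_u)\,d\pi_{\Gamma,u}=\int\operatorname{div}X\,d\pi_{\Gamma,u}.
$$
The first field yields $2\int q_u\,d\pi_{\Gamma,u}\le2N$. The second yields $a\sum\int|z_j|^2d\pi_{\Gamma,u}\le(b+3)\sum\int|z_j|\,d\pi_{\Gamma,u}$. Hence, for all $\Gamma$ and $u$,
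$$
\int q_u\,d\pi_{\Gamma,u}\le N,\qquad\int|\mathbf z|^2\,d\pi_{\Gamma,u}\le CN.\tag{13}
$$
Under $\nu$, the identity $\int_{\mathbb R}e^u|y|^2e^{-e^u|y|^2}du=1$ and the decay of $\rho$ give
$$
\mathbf E\,q_u\le\varepsilon\binom N2\le N,\qquad\mathbf E|\mathbf z|^2\le CN.\tag{14}
$$

*Step 2: the positions.* Put
$$
h(\Gamma,u)=\|\nabla R_\rho\|_{L^2(\nu_{\Gamma,u})}\Big(\|\mathbf z\|_{L^2(\nu_{\Gamma,u})}+\|\mathbf z\|_{L^2(\pi_{\Gamma,u})}\Big).
$$
By (11), (13) and (14), $\mathbf Eh\le CN\delta$. By (10), $\nu_{\Gamma,u}$ is proportional to $e^{R_\rho}\pi_{\Gamma,u}$. Lemma 4 with $q=q_u$ provides a map $T$ from $\nu_{\Gamma,u}$ to $\pi_{\Gamma,u}$ with
$$
H(\nu_{\Gamma,u}|\pi_{\Gamma,u})+\int q_u(\mathbf z-T\mathbf z)\,d\nu_{\Gamma,u}\le h(\Gamma,u).\tag{15}
$$
So the first term in (12) is at most $CN\delta$.

*Step 3: the marks.* By Lemma 1, the measure $\hat\pi_\Gamma$ is log-concave on the cube $[-M,M]^\Gamma$. The function $\psi=\log(d\hat\nu_\Gamma/d\hat\pi_\Gamma)$ is smooth on this cube, and
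$$
\partial_{u_\ell}\psi=e^{u_\ell}\Big(\int q_\ell\,d\pi_{\Gamma,u}-\int q_\ell\,d\nu_{\Gamma,u}\Big)=e^{u_\ell}\int\big(q_\ell(T\mathbf z)-q_\ell(\mathbf z)\big)\,d\nu_{\Gamma,u}.
$$
We have $|q_\ell(T\mathbf z)-q_\ell(\mathbf z)|^2\le q_\ell(\mathbf z-T\mathbf z)\,q_\ell(\mathbf z+T\mathbf z)$. The Cauchy–Schwarz inequality, with (15) and (13), therefore gives
$$
\sum_{\ell\in\Gamma}|\partial_{u_\ell}\psi|\le\sqrt h\,\Big[\Big(\int q_u\,d\nu_{\Gamma,u}\Big)^{1/2}+\sqrt N\Big].
$$
By (14), the expectation of the right-hand side is at most $CN\sqrt\delta$. Now apply Lemma 4 on the cube with $q=0$. No coordinate moves by more than $2M$, so
$$
\mathbf E\,H(\hat\nu_\Gamma|\hat\pi_\Gamma)\le2M\,\mathbf E\sum_{\ell\in\Gamma}|\partial_{u_\ell}\psi|\le CMN\sqrt\delta .\qquad\square
$$

The second estimate uses the same graph for the competitor $\sigma$. This costs little, because by (8) the edge probabilities hardly depend on the positions when $M$ is large. Let $\tilde\pi_\Gamma$ be the $\mathbf z$-marginal of $\pi_\Gamma$.

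**Lemma 6.**
$$
\limsup_{M\to\infty}\,\limsup_{N\to\infty}\ \frac1N\,\mathbf E\big[H(\sigma^{\otimes N}|\tilde\pi_\Gamma)-H(\nu_\Gamma|\pi_\Gamma)\big]\le F_c[\sigma]-F_c[\rho].
$$

*Proof.* Let $\mathbf z'$ have law $\sigma^{\otimes N}$ and be independent of the triple. Define $R_\sigma$ as in (10). Where $\sigma^{\otimes N}>0$, the density of $\tilde\pi_\Gamma$ equals $Z_\Gamma^{-1}\sigma^{\otimes N}e^{-R_\sigma}p(\Gamma|\cdot)$. Moreover $d\nu_\Gamma/d\pi_\Gamma=Z_\Gamma e^{R_\rho}/\nu(\Gamma)$, where $\nu(\Gamma)$ is the probability of the graph $\Gamma$. The terms $\log Z_\Gamma$ cancel, and we obtain
$$
\mathbf E\big[H(\sigma^{\otimes N}|\tilde\pi_\Gamma)-H(\nu_\Gamma|\pi_\Gamma)\big]=\mathbf ER_\sigma(\mathbf z')-\mathbf ER_\rho(\mathbf z)+\mathbf E\log\frac{\nu(\Gamma)}{p(\Gamma|\mathbf z')}.\tag{16}
$$

For fixed $M$,
$$
\lim_{N\to\infty}\frac1N\mathbf ER_\sigma(\mathbf z')=\int(\log\sigma+Q)\sigma\,dA-\frac\chi2\iint W(z-w)\sigma(z)\sigma(w)\,dA\,dA,
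$$
and the same holds for $\rho$. In the difference we may replace $W$ by $W-W(1)$. By (8) and dominated convergence, this difference tends to $F_c[\sigma]-F_c[\rho]$ as $M\to\infty$.

By convexity of relative entropy, the last term in (16) is at most $\mathbf E\,H\big(p(\cdot|\mathbf z)\,\big|\,p(\cdot|\mathbf z')\big)$. Both laws are products of Bernoulli laws. Two Bernoulli laws with parameters $\theta,\theta'$ have relative entropy at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. So the last term is at most
$$
\binom N2\,\varepsilon\ \mathbf E\,\frac{\big(W(z_1-z_2)-W(z_1'-z_2')\big)^2}{W(z_1'-z_2')}.
$$
By (8), the numerator has expectation at most $C$. As $\sigma$ has compact support, the denominator is at least $M/e-C$. The whole expression is therefore at most $CN/M$. $\square$

### 4.4 Proof of Proposition 3

Let $S=\sum g(z_j)$ and $s_\Gamma=\int S\,d\pi_\Gamma$. We use the entropy inequality $\int\phi\,d\mu\le H(\mu|\pi)+\log\int e^\phi d\pi$, together with Lemma 2 for the mixture $\pi_\Gamma$. This gives
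$$
t\Big(N\int g\sigma\,dA-s_\Gamma\Big)\le H(\sigma^{\otimes N}|\tilde\pi_\Gamma)+2K_gNt^2,
$$
$$
t\Big(s_\Gamma-\int S\,d\nu_\Gamma\Big)\le H(\nu_\Gamma|\pi_\Gamma)+2K_gNt^2 .
$$
Add these inequalities and average over $\Gamma$. Since $\mathbf ES=N\int g\rho\,dA$, we find
$$
t\int g(\sigma-\rho)\,dA-4K_gt^2\le\frac1N\mathbf E\big[H(\sigma^{\otimes N}|\tilde\pi_\Gamma)-H(\nu_\Gamma|\pi_\Gamma)\big]+\frac2N\mathbf E\,H(\nu_\Gamma|\pi_\Gamma).
$$
By Lemma 5, the upper limit of the last term as $N\to\infty$ is at most $CMe^{-M/4}$. Letting $M\to\infty$ and using Lemma 6 proves (7). $\square$

## 5 Uniqueness and Analyticity of the Crossover

### 5.1 Proof of Theorem 2

If $\rho$ is a solution and $\sigma\in\mathcal P$, inserting (4) into the free energy gives
$$
F_c[\sigma]-F_c[\rho]=H(\sigma|\rho)-c\,I(\sigma-\rho).\tag{17}
$$
We use two further classical facts. The first is that, for the signed densities $\xi$ of total mass zero that occur here,
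$$
-I(\xi)=\frac12\int|\nabla U\xi|^2\,dA\ge0,\tag{18}
$$
cf. [25]. The second is Carleman's unique continuation theorem [12]. It says that a $C^2$ function $v$ on $\mathbb C$ with $|\Delta v|\le C|v|$ vanishes identically if it vanishes on a non-empty open set.

*Uniqueness and minimality.* A solution exists by Proposition 2. We claim that any solution $\rho$ minimises $F_c$, and that every minimiser equals $\rho$. For $c\ge0$ this follows from (17) and (18).

Let $c<0$. By (7) with $t=0$, the solution $\rho$ is a minimiser. Let $\sigma\in\mathcal P$ be another one. We first check that $\sigma$ is a solution. Young's inequality shows that $U\sigma$ is bounded below, so $\sigma'=\mathcal T_c\sigma$ lies in $\mathcal P$. A direct computation gives
$$
F_c[\sigma']-F_c[\sigma]=-H(\sigma|\sigma')-c\,I(\sigma'-\sigma)\le-H(\sigma|\sigma').
$$
Minimality forces $\sigma=\sigma'$.

Next, the left-hand side of (7) vanishes. Taking small $t$ of either sign gives $\int g(\sigma-\rho)\,dA=0$ for all $g\in C_c^\infty(\Omega)$. So $v=\log(\sigma/\rho)$ vanishes on $\Omega$. By (4) we have $\Delta v=c(\sigma-\rho)$. Both densities are bounded, so $|\Delta v|\le C|v|$. Hence $\sigma=\rho$. Since every solution is a minimiser, assertion 1 follows.

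*Factorisation.* By Proposition 2 and uniqueness, $\mu_N\to\rho_c$ weakly in probability. Thus $\mathbf E_N\mu_N^{\otimes k}\to\rho_c^{\otimes k}$. The measure $\mathbf E_N\mu_N^{\otimes k}$ differs from $N^{-k}R_{N,k}$ by $O(k^2/N)$ in total variation. This proves assertion 2.

*Non-degeneracy.* Let $f$ be as in assertion 3. We may take $f$ real. Integrating its equation against $f\rho_c$ gives
$$
\int f^2\rho_c\,dA=2c\,I(f\rho_c).
$$
For $c\ge0$, (18) shows that $f=0$. For $c<0$, put $\sigma_s=(1+sf)\rho_c$ with small $s>0$. By (17),
$$
F_c[\sigma_s]-F_c[\rho_c]=\frac{s^2}2\Big(\int f^2\rho_c\,dA-2c\,I(f\rho_c)\Big)+O(s^3)=O(s^3).
$$
Inequality (7) with $t=\pm s^{3/2}$ gives $s^{5/2}\big|\int gf\rho_c\,dA\big|=O(s^3)$. So $f=0$ on $\Omega$. The equation for $f$ shows that $f\in C^2$ and $\Delta f=c\rho_cf$. By unique continuation, $f=0$.

*Analyticity.* Let $\mathcal X$ be the Banach space of real continuous functions with finite norm $\|\xi\|=\sup e^{a|z|/2}|\xi(z)|$. It contains $\rho_c$ by Lemma 3, and it embeds in $L^1\cap L^\infty$. For $\xi\in\mathcal X$,
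$$
|U\xi(z)|\le C\|\xi\|\log(2+|z|),\qquad|\nabla U\xi|\le C\|\xi\| .
$$
By (2), the exponential series for $e^{-Q+2cU\xi}$ converges in $\mathcal X$, uniformly for bounded $(c,\xi)$. Hence $(c,\xi)\mapsto\mathcal T_c\xi$ is real analytic from $\mathbb R\times\mathcal X$ to $\mathcal X$. Its derivative in $\xi$ at $\rho_c$ is
$$
\mathcal D\xi=2c\,\rho_c\Big(U\xi-\int\rho_c\,U\xi\,dA\Big).
$$
This operator is compact, by the Arzelà–Ascoli theorem and the bound $\rho_c=O(e^{-3a|z|/4})$.

Suppose that $\mathcal D\xi=\xi$. Then $\int\xi\,dA=0$, so $U\xi$ is bounded, and $f=\xi/\rho_c$ satisfies the hypotheses of assertion 3. Thus $\xi=0$, and $1-\mathcal D$ is invertible by the Fredholm alternative. The analytic implicit function theorem gives an analytic branch of solutions near $c$. By uniqueness, this branch is $c\mapsto\rho_c$. Finally,
$$
F_c[\rho_c]=c\,I(\rho_c)-\log\int e^{-Q+2cU\rho_c}\,dA
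$$
is analytic as well. $\square$

### 5.2 Proof of Corollary 1

Put $c=-\lambda/(4\pi)$, so that $-2<c<0$. The function $v=Q+\log(\lambda\rho_c/\pi)$ equals $2cU\rho_c$ up to a constant, and it solves the problem.

Conversely, let $v$ be a solution and put $\rho=\pi Ke^v/\lambda$. This is an exponentially decaying probability density. The function $v-2cU\rho$ is harmonic and grows at most logarithmically, so it is constant. Therefore $\rho$ solves (4), and $\rho=\rho_c$. $\square$

### 5.3 Proof of Proposition 1

The logarithmic Hardy–Littlewood–Sobolev inequality [9] states that $\int\sigma\log\sigma\,dA+2I(\sigma)\ge-C$. The quantity $(1-|c|/2)\int\sigma\log\sigma\,dA+\int|z|^2\sigma\,dA$ is also bounded below. Hence
$$
F_c[\sigma]\ge\gamma\int|z^2-1|^2\sigma\,dA-C,
$$
with $C$ independent of $\gamma$. The uniform density on the disc $D(1,\gamma^{-1/2})$ has free energy at most $C\log\gamma$.

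Suppose that even minimisers $\rho^\gamma$ exist along a sequence $\gamma\to\infty$. The two bounds show that $\rho^\gamma\to\frac12(\delta_1+\delta_{-1})$ weakly. Let $\sigma^\gamma=2\rho^\gamma\,\mathbf 1_{\{\operatorname{Re}z>0\}}$. The difference $\xi^\gamma=\sigma^\gamma-\rho^\gamma$ is odd, while $Q$ and $\rho^\gamma$ are even. Therefore
$$
F_c[\sigma^\gamma]-F_c[\rho^\gamma]=\log2+|c|\,I(\xi^\gamma).
$$
Now $\xi^\gamma\to\frac12(\delta_1-\delta_{-1})$, and the potential of this limit has infinite Dirichlet integral. By (18) and lower semicontinuity, $I(\xi^\gamma)\to-\infty$. This contradicts the minimality of $\rho^\gamma$. $\square$
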